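# Bilevel Problems and Programs with Equilibrium Constraints: When can feasibility be guaranteed in advance?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which constraints make a bilevel problem (BL) feasible for every continuous quasiconvex lower level objective, and which make a mathematical program with equilibrium constraints (MPEC) feasible for every continuous properly quasimonotone equilibrium function. For continuous data on compact convex sets, each guarantee is equivalent to a KKM property. Our main results determine when the guarantees can be checked. Let $n$ and $m$ be the numbers of upper and lower level variables. For bounded linear constraints, the BL guarantee is algorithmically undecidable exactly when $n\ge2$ and $m\ge3$. The MPEC guarantee, under Slater's condition, is then given by an explicit homotopy criterion, which is decidable in all dimensions. For boxes with one polynomial coupling constraint, the BL guarantee is undecidable exactly when $n,m\ge2$, and the MPEC guarantee exactly when $m$ is odd and $n\ge m\ge3$.

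**Keywords:** Bilevel problems, equilibrium constraints, semi-infinite problems, coupling constraints, KKM property, undecidability.

## 1 Introduction

Let $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$ and $H:X\rightrightarrows Y$. A bilevel problem reads

$$\text{BL:}\qquad \min_{x\in X,\,y} f(x,y)\quad\text{s.t.}\quad g(x,y)\ge0,\quad y\text{ solves }\min_{t\in H(x)}F(x,t).\tag{1}$$

Replacing the lower level by an equilibrium problem gives

$$\text{MPEC:}\qquad \min_{x\in X,\,y} f(x,y)\quad\text{s.t.}\quad g(x,y)\ge0,\quad y\in H(x),\quad \phi(x,y,t)\ge0\ \ \forall t\in H(x).\tag{2}$$

The same constraints $(g,H)$ define a semi-infinite system

$$\text{SIP:}\qquad x\in X,\quad g(x,t)\ge0\ \ \forall t\in H(x).\tag{3}$$

For the general theory see, *e.g.*, [15]. Lin and Still [14] asked for assumptions under which such problems are known beforehand to be feasible. By KKM arguments they showed that proper quasimonotonicity of $\phi$, with suitable continuity, convexity and coercivity, makes the lower level solvable. The coupling constraint $g\ge0$ may still reject all lower level solutions. Their Theorem 6 excludes this by an assumption which implies that (3) is feasible, so that for some $x$ nothing is rejected. Other sufficient conditions are given in [9].

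We seek conditions which are also necessary. Call $(g,H)$ *BL-safe* if (1) is feasible for every continuous $F$ that is quasiconvex in $t$. Call it *MPEC-safe* if (2) is feasible for every continuous properly quasimonotone $\phi$. For continuous data on compact convex sets we characterize both notions. We then obtain the following classification for rational input.

| Constraints | BL-safety | MPEC-safety |
|---|---|---|
| linear, with nonempty bounded $X$ and $H(x)$ | undecidable iff $n\ge2$, $m\ge3$ | decidable for all $n,m$ under Slater's condition |
| boxes and one polynomial $g$ | undecidable iff $n\ge2$, $m\ge2$ | undecidable iff $m$ is odd and $n\ge m\ge3$ |

The first entry remains valid if only linear objectives $F=c(x)^Tt$ are admitted. So no algorithm can tell whether linear constraints in two upper and three lower level variables give a feasible bilevel problem for every continuous cost $c(x)$. For the more general class MPEC, the same question has an effective answer under Slater's condition. We also show that the KKM property of Chang and Yen [6], a hypothesis of the basic theorem of [14], is undecidable for polyhedral maps between squares. These statements concern a guarantee for all lower level functions. Feasibility of a single semialgebraic program is decidable by Tarski's theorem.

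The closest earlier results come from topology. Extendability of maps into spheres is undecidable for spheres of even positive dimension [4] and decidable for odd ones [20]. Franek and Krčál [8] transferred this to robust zeros of equations on arbitrary complexes. The parity in our table has the same source, but the threshold $n\ge m$ needs new arguments in both directions. For large $m$, selection problems can be made undecidable by using fibres whose fundamental group has an unsolvable word problem (*cf.* [10]). For $m=2$ all these groups are free. We therefore encode the word problem in the motion of the fibres, using an idea of Mihailova [17]. A related use of braid actions appears in [13].

Section 2 characterizes and compares the guarantees. Section 3 states the decision problems and proves auxiliary results. Sections 4 and 5 treat BL and MPEC. The Appendix lists the known results that we use.

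## 2 Comparison between the feasibility conditions

Throughout, $X$ and $Y$ are nonempty, compact and convex, $g$ is continuous, and $H$ is continuous with nonempty compact convex values. Several coupling constraints are combined by taking their minimum. Put

$$G=\{(x,y)\mid x\in X,\ y\in H(x),\ g(x,y)\ge0\}.$$

For a subset $U$ of a product we write $U(x)=\{y\mid(x,y)\in U\}$. Let $P_x$ be the Euclidean projection onto $H(x)$. The map $(x,t)\mapsto P_xt$ is continuous. The feasible sets $M_{BL}$, $M_{MPEC}$, $M_{SIP}$ of (1), (2), (3) are compact. So for lower semicontinuous $f$, feasibility implies the existence of a minimizer.

**Definition 1.** The pair $(g,H)$ is *BL-safe* if $M_{BL}\ne\emptyset$ for every continuous $F:X\times Y\to\mathbb R$ that is quasiconvex in $t$. It is *MPEC-safe* if $M_{MPEC}\neq\emptyset$ for every continuous $\phi:X\times Y\times Y\to\mathbb R$ that is properly quasimonotone, *i.e.*,

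$$\max_j\phi(x,y,t_j)\ge0\qquad\text{for all }x\in X,\ t_1,\dots,t_k\in Y,\ y\in\operatorname{co}\{t_1,\dots,t_k\}.$$

The KKM property is defined in the Appendix. The next lemma is a version of Park's description of it [18].

**Lemma 1** *Let $W$ be a compact metric space and let $T:Y\rightrightarrows W$ have a closed graph. Then $T\in KKM(Y,W)$ if and only if every continuous $s:W\to Y$ has a point with $w\in T(s(w))$.*

**Proof.** Suppose $s$ has no such point. By compactness there is $\varepsilon>0$ with $\|s(w)-t\|\ge\varepsilon$ whenever $w\in T(t)$. Since balls are convex, $S(t)=\{w\mid\|s(w)-t\|\ge\varepsilon\}$ is a generalized KKM map with respect to $T$. For $t$ in a finite $\varepsilon/2$-net of $Y$, the closed sets $S(t)$ have no common point.

Conversely, let $S$ be a generalized KKM map with $\bigcap_{j=1}^k\overline{S(t_j)}=\emptyset$. Take a partition of unity with $\lambda_j=0$ on $S(t_j)$ and put $s=\sum_j\lambda_jt_j$. If $w\in T(s(w))$, then $w\in S(t_j)$ for some $j$ with $\lambda_j(w)>0$, which is impossible. □

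We associate with $(g,H)$ two maps on $Y$ with closed graphs:

$$T_1(t)=\{x\in X\mid(x,P_xt)\in G\},\qquad T_2(t)=\{(x,y)\in G\mid y=P_xt\}.$$

**Theorem 1** *Under the standing assumptions the following hold.*

(a) *$M_{BL}\ne\emptyset$ for every continuous $F$, convex or not, if and only if $M_{SIP}\neq\emptyset$.*

(b) *Conditions (i)–(iii) are equivalent. If all sets $G(x)$ are convex, they are also equivalent to (iv).*

- (i) *$(g,H)$ is BL-safe.*
- (ii) *The graph of every continuous selection of $H$ meets $G$.*
- (iii) *$T_1\in KKM(Y,X)$.*
- (iv) *$M_{BL}\neq\emptyset$ for every $F=c(x)^Tt$ with continuous (equivalently, rational polynomial) $c$.*

(c) *The following are equivalent.*

- (i) *$(g,H)$ is MPEC-safe.*
- (ii) *Every continuous $\Phi:G\to\mathbb R^m$ with $\Phi(x,y)\in H(x)$ has a point with $\Phi(x,y)=y$.*
- (iii) *$T_2\in KKM(Y,X\times Y)$.*
- (iv) *$M_{MPEC}\ne\emptyset$ for every $\phi=v(x,y)^T(t-y)$ with continuous $v$.*

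**Proof.** (a) If $x\in M_{SIP}$, every lower level minimizer at $x$ is feasible. For the converse take $F=g$.

(b) The choice $F=\|t-s(x)\|^2$ shows (i)⇒(ii). Now suppose $M_{BL}=\emptyset$ for an admissible $F$. The lower level solution map has nonempty convex values and a compact graph $\Sigma$ disjoint from $G$. By Lemma 7 there are continuous $s:X\to Y$ with graph in an arbitrarily small neighborhood of $\Sigma$. The uniformly continuous map $(x,t)\mapsto(x,P_xt)$ fixes $\Sigma$. So for a small enough neighborhood, the selection $x\mapsto P_xs(x)$ misses $G$. This proves (ii)⇒(i).

The continuous selections of $H$ are exactly the maps $P_xs(x)$ with $s:X\to Y$ continuous. Hence Lemma 1 gives (ii)⇔(iii).

Clearly (i)⇒(iv). Let the sets $G(x)$ be convex and let a continuous selection $s$ miss $G$. For each $x$, separation gives a vector $c$ with $c^T(y-s(x))>0$ for all $y\in G(x)$. By compactness of $G$, the same vector works near $x$. A partition of unity yields a continuous $c$ with $c(x)^T(y-s(x))>0$ on $G$, and a close rational polynomial approximation keeps this property. For this cost no point of $G$ solves the lower level. So (iv)⇒(ii).

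(c) Clearly (i)⇒(iv). If $\Phi$ violates (ii), extend $v=y-\Phi$ continuously to $X\times Y$. At each point of $G$ the choice $t=\Phi(x,y)$ gives $v^T(t-y)<0$. So (iv)⇒(ii).

Suppose $M_{MPEC}=\emptyset$ for an admissible $\phi$. Then $G$ is covered by finitely many relatively open sets $\{(x,y)\in G\mid\phi(x,y,P_xt_j)<0\}$. With a subordinate partition of unity put $\Phi=\sum_j\lambda_j(x,y)P_xt_j\in H(x)$. An equality $\Phi(x,y)=y$ would contradict proper quasimonotonicity. So (ii)⇒(i).

By Tietze's theorem, the maps $\Phi$ in (ii) are the restrictions to $G$ of the maps $P_xs(x,y)$ with $s:X\times Y\to Y$ continuous. Hence Lemma 1 gives (ii)⇔(iii). □

For $H\equiv Y$, condition (c)(ii) says that the projection $G\to Y$ is a universal map in the sense of [12]. Brouwer's theorem and the choice $\Phi(x,y)=s(x)$ give

$$M_{SIP}\neq\emptyset\quad\Rightarrow\quad\text{MPEC-safe}\quad\Rightarrow\quad\text{BL-safe}.$$

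**Example.** Neither implication can be reversed. Let $X=Y=H(x)=[0,1]$. The constraint $-(x-y)^2\ge0$ is MPEC-safe, but $M_{SIP}=\emptyset$. Next, let $G$ be the union of the disjoint sets

$$G'=\big(\{0\}\times[0,\tfrac23]\big)\cup\big([0,\tfrac12]\times\{\tfrac23\}\big),\qquad G''=\big([\tfrac12,1]\times\{\tfrac13\}\big)\cup\big(\{1\}\times[\tfrac13,1]\big).$$

A continuous $s$ missing $G$ would satisfy both $s(\frac12)>\frac23$ and $s(\frac12)<\frac13$. So these constraints are BL-safe. They are not MPEC-safe: take $\Phi=1$ on $G'$ and $\Phi=0$ on $G''$.

## 3 The decision problems and preliminaries

We consider two classes of input, both with rational coefficients.

**(L) Linear data.** $X$ is a polytope, $g$ is a minimum of finitely many affine functions, and

$$H(x)=\{y\in\mathbb R^m\mid b_i^Ty\ge\ell_i(x),\ i=1,\dots,p\}$$

with affine $\ell_i$. Each $H(x)$, $x\in X$, is assumed nonempty and bounded. Then $H$ is continuous, and we let $Y$ be a box containing its values. *Slater's condition* means that for each $x\in X$ some $y$ satisfies all $p$ inequalities strictly.

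**(P) Polynomial data.** $X=[0,1]^n$, $H(x)=Y=[0,1]^m$, and $g$ is a polynomial.

For (P) let $\hat y(x)$ be the center of $Y$. For (L) with Slater's condition let $\hat y(x)$ be a continuous choice of strictly feasible points, obtained by a partition of unity. In both cases put $\omega(x,y)=\hat y(x)-y$. This map has no zero on the closed set

$$N=\{(x,y)\in G\mid y\in\partial H(x)\}.$$

**Lemma 2** *In these two cases, $(g,H)$ fails to be MPEC-safe if and only if $\omega|_N$ has a continuous extension $G\to\mathbb R^m\setminus\{0\}$.*

**Proof.** Let $\Phi$ violate Theorem 1(c)(ii). For $(x,y)\in N$ and $0<\tau\le1$, the point $(1-\tau)\Phi(x,y)+\tau\hat y(x)$ is interior to $H(x)$, so it differs from $y$. Thus $\omega|_N$ is homotopic in $\mathbb R^m\setminus\{0\}$ to $(\Phi-y)|_N$, and it extends by Lemma 10(a).

Conversely, given an extension $\tilde\omega$, take a continuous $v$ with $v=-\tilde\omega$ on $G$ in Theorem 1(c)(iv). A point of $G\setminus N$ is infeasible because $y$ is interior and $v\ne0$. At a point of $N$, the choice $t=\hat y(x)$ gives $v^T(t-y)<0$. □

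By a *polyhedron* we mean a finite union of polytopes.

**Lemma 3** *Given a nonempty rational polyhedron $K$ in a rational box $W$ and a rational $\varepsilon>0$, one can compute a function $g$ that is positive on $K$ and negative at all points of $W$ at distance at least $\varepsilon$ from $K$. It can be chosen as a rational polynomial, or as $\psi_1-\psi_2$, where each $\psi_i$ is a maximum of finitely many rational affine functions.*

**Proof.** Both classes are dense in $C(W)$ by the Stone–Weierstrass theorem, in its algebra and lattice forms. Any close approximation of $\varepsilon/2-\operatorname{dist}(\cdot,K)$ works. One is found by enumerating the class and testing with Lemma 8. □

A *section* of $U\subset X\times J$ is a continuous map $s:X\to J$ with graph in $U$.

**Lemma 4** *Let $X$ be a rational polytope, let $J$ be a rational box or the circle $S^1$, and let $U\subset X\times J$ be relatively open and semialgebraic over $\mathbb Q$. If $\dim X\le1$ or $\dim J=1$, it is decidable whether $U$ has a section.*

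**Proof.** *Case $\dim X\le1$.* The case of a point is trivial, so let $X$ be an interval. By Lemma 8 we compute points $\xi_0<\dots<\xi_k$, including the ends of $X$, such that $U$ is a product over each $I_j=(\xi_{j-1},\xi_j)$. We claim that a section exists if and only if there are components $A_j$ of $U(\xi_j)$ and $B_j$ of $U\cap(I_j\times J)$ such that $\overline{B_j}$ meets both $\{\xi_{j-1}\}\times A_{j-1}$ and $\{\xi_j\}\times A_j$. This condition is decidable, and it is clearly necessary.

For sufficiency, join the contact points of $\overline{B_j}$ and $\overline{B_{j+1}}$ by a path in $A_j$. As $U$ is open, running through this path over a short interval around $\xi_j$ gives a section there. Its ends lie in $B_j$ and $B_{j+1}$, because a small one-sided neighborhood of a contact point is connected, lies in $U$ and meets the respective component. At $\xi_0$ and $\xi_k$ use constant paths. The remaining gaps can be bridged, since over $I_j$ the set $B_j$ is a product with a path connected fibre.

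*Case $\dim J=1$.* Put $X_1=X$ if $J$ is an interval, and $X_1=\{x\mid U(x)\ne S^1\}$ otherwise. This set is compact, and over it the components of the fibres are arcs. Call an open set $V\subset X_1\times J$ a *branch* if $V(x)$ is a component of $U(x)$ for every $x\in X_1$.

Every section $s$ over $X_1$ lies in a branch. Indeed, let $V(x)$ be the component containing $s(x)$. If $y\in V(x)$, some compact arc in $V(x)$ is a neighborhood of both $y$ and $s(x)$. This arc lies in $V(x')$ for $x'$ near $x$, so $V$ is open. Conversely, every branch has a section: glue local constant sections by a partition of unity, taking convex combinations within the arcs $V(x)$. In the same way, any two sections of one branch are homotopic.

Partition $X_1$ into finitely many connected sets $E$ over which $U$ is a product. Since a branch has a section, its part over $E$ is one component of $U\cap(E\times J)$. This leaves finitely many candidates, and openness is decidable. So all branches can be listed, which settles the case of an interval.

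For $J=S^1$, a section over $X_1$ extends to a section over $X$ exactly when it extends to a continuous map $X\to S^1$, that is, when it is null-homotopic. In each branch we find by search a section $c/\|c\|$ with $c$ a rational polynomial map, and we test it by Lemma 11(a). □

## 4 Existence of feasible points for bilevel problems

**Theorem 2** *Fix $n,m\ge1$.*

(a) *For data (P), BL-safety is undecidable if and only if $n\ge2$ and $m\ge2$.*

(b) *For data (L), BL-safety is undecidable if and only if $n\ge2$ and $m\ge3$. In these dimensions it remains undecidable under Slater's condition, and also if only objectives $c(x)^Tt$ are admitted.*

We first construct an undecidable equation in a free group and then turn it into a coupling constraint. An automorphism of a free group with an ordered basis is called a *braid automorphism* if it maps each basis element to a conjugate of itself and fixes the ordered product of the basis.

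**Lemma 5** *There are a finitely generated free group $\Pi$, braid automorphisms $\theta_1,\dots,\theta_r$ and elements $c_1,\dots,c_r,d_1,\dots,d_{r-1}\in\Pi$, with $c_r\neq1$, such that the following is undecidable. Given $d_r\in\Pi$, does the equation*

$$\prod_{i=1}^r z_i\,c_i\,\theta_i(z_i)^{-1}d_i=1\tag{4}$$

*have a solution $z_1,\dots,z_r\in\Pi$?*

**Proof.** Fix a group $\Gamma_0=\langle a_2,\dots,a_k\mid v_1,\dots,v_q\rangle$ with unsolvable word problem (Lemma 12) and put $\Gamma=\langle a_1\rangle*\Gamma_0$. Write $\bar u\in\Gamma$ for the value of a word $u$. Let $\Pi$ have the basis $e_1,\dots,e_{k+1},e'_1,\dots,e'_{k+1}$. With $a_0=a_{k+1}=1$, define a homomorphism $\rho:\Pi\to\Gamma$ by

$$\rho(e_j)=\rho(e_j')=a_{j-1}^{-1}a_j .$$

For $1\le i\le k$ put $p_i=e_1\cdots e_i$ and $q_i=e_{i+1}\cdots e_{k+1}$. Then $\rho(p_i)=a_i$ and $\rho(q_i)=a_i^{-1}$. Define a braid automorphism $\alpha_i$ by

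$$e_j\mapsto p_ie_jp_i^{-1}\ \ (j\le i),\qquad e_j\mapsto q_i^{-1}e_jq_i\ \ (j>i),\qquad e_j'\mapsto e_j'.$$

Define $\alpha_i'$ in the same way with primed and unprimed letters exchanged. Every $\alpha_i$ commutes with every $\alpha'_j$. For a word $u$ in the $a_i^{\pm1}$, let $\alpha_u$ and $\alpha_u'$ be the corresponding compositions. Induction on the length of $u$ gives

$$\rho(\alpha_u(z))=\bar u\,\rho(z)\,\bar u^{-1}\qquad\text{for }z\in\langle e_1,\dots,e_{k+1}\rangle,\tag{5}$$

and likewise for the primed letters. Hence the automorphisms

$$\beta_i(z)=p_i^{-1}\,\alpha_i\alpha_i'(z)\,p_i\quad(1\le i\le k),\qquad \beta_{k+j}=\alpha_{v_j}\quad(1\le j\le q)$$

all satisfy $\rho\circ\beta_i=\rho$. Put $r=k+q+1$ and $w=e_1(e'_1)^{-1}$, so that $\rho(w)=1$. For a word $u$ in $a_2^{\pm1},\dots,a_k^{\pm1}$, consider

$$\Big(\prod_{i=1}^{r-1}z_i\,\beta_i(z_i)^{-1}\Big)\,z_rwz_r^{-1}=\alpha_u(w).\tag{6}$$

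This has the form (4). The triple $(\theta_i,c_i,d_i)$ equals $(\alpha_i\alpha_i',p_i^{-1},p_i)$ for $i\le k$, equals $(\beta_i,1,1)$ for $k<i<r$, and equals $(\mathrm{id},w,\alpha_u(w)^{-1})$ for $i=r$. It suffices to show that (6) is solvable if and only if $\bar u=1$.

If (6) holds, apply $\rho$. By (5) we obtain $1=\bar ua_1\bar u^{-1}a_1^{-1}$. In the free product $\Gamma$ this forces $\bar u=1$.

Now let $\bar u=1$. Then $u$ is freely equal to a product of words $bv_j^{\pm1}b^{-1}$, and

$$\alpha_{bv_jb^{-1}}=(\alpha_b\alpha_b')\,\alpha_{v_j}\,(\alpha_b\alpha'_b)^{-1}.$$

So $\alpha_u$ lies in the group generated by the $\alpha_i\alpha_i'$ and the $\alpha_{v_j}$. (This step is Mihailova's argument.) Up to an inner automorphism, $\alpha_u$ is therefore a composition of the maps $\beta_i^{\pm1}$.

It remains to absorb this composition, of arbitrary length, into the $r$ unknowns. Let $E_i=\{z\beta_i(z)^{-1}\mid z\in\Pi\}$, and let $[v]$ be the conjugacy class of $v\in\Pi$. The identity

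$$v\,z\beta_i(z)^{-1}=(vz)\,\beta_i(vz)^{-1}\,\beta_i(v)$$

shows that $vE_i=E_i\beta_i(v)$, and hence $[v]E_i=E_i[\beta_i(v)]$. On the other hand, $[v]E=E[v]$ for every subset $E\subset\Pi$. Consequently the set $E_1\cdots E_{r-1}[v]$ does not change when $v$ is replaced by $\beta_i^{\pm1}(v)$ or by a conjugate. Since $1\in E_i$,

$$\alpha_u(w)\in E_1\cdots E_{r-1}[\alpha_u(w)]=E_1\cdots E_{r-1}[w].$$

So (6) is solvable. □

In the next lemma all distances refer to the maximum norm.

**Lemma 6** *Let $X=[0,2r+1]\times[0,3]$ and $Y=[0,1]^2$. From $d_r$ one can compute a rational polyhedron $K\subset X\times Y$, which projects onto $Y$, and a rational $\varepsilon>0$ such that:*

(i) *if the graph of some continuous $s:X\to Y$ misses $K$, then (4) is solvable;*

(ii) *if (4) is solvable, the graph of some continuous $s:X\to Y$ has distance greater than $\varepsilon$ from $K$.*

**Proof.** *The fibre.* By Lemma 9, identify $\Pi$ with $\pi_1(Y\setminus Q,y_0)$, where $Q$ is a finite set of interior points and $y_0\in\partial Y$. Choose isotopies $h_{i,\tau}$ realizing the $\theta_i$ as in that lemma. Represent the basis of $\Pi$ by fixed rational polygonal loops.

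Put $Y_\eta=\{y\in Y\mid\operatorname{dist}(y,Q)\ge\eta\}$. Fix $\eta>0$ so small that $Y_\eta$ contains the basis loops and that $Y_{\eta'}$ is a deformation retract of $Y\setminus Q$ for $0<\eta'\le\eta$. Then fix a rational $\delta\in(0,\eta]$, less than half the diameter of each basis loop, with

$$\operatorname{dist}\big(h_{i,\tau}(Y_\eta),h_{i,\tau}(Q)\big)\ge\delta\qquad\text{for all }i,\tau.\tag{7}$$

None of these choices depends on $d_r$.

*The base.* Let $D$ be $X$ with the open squares $(2i-1,2i)\times(1,2)$, $1\le i\le r$, removed. Let $R_i=[2i-1,2i]\times[2,3]$. The closure $C$ of $D\setminus\bigcup_iR_i$ is a comb-shaped disc. Read clockwise from $(1,3)$, its boundary consists of the following four arcs for $i=1,\dots,r$:

1. the left side of $R_i$, downwards;
2. the left, lower and right sides of the $i$-th removed square;
3. the right side of $R_i$, upwards;
4. the arc of $\partial X$ leading to the upper left corner of $R_{i+1}$, where $R_{r+1}=R_1$.

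Define a rational piecewise linear map $\sigma_0:\partial D\to Y_\eta$. On arcs 2 and 4 it spells $c_i$ and $d_i$ in the basis loops. On the horizontal sides of the $R_i$ it equals $y_0$.

For $q\in Q$ put $q(x)=q$ on $C$, and $q(x)=h_{i,\tau}(q)$ at the points $x=(2i-1+\tau,x_2)\in R_i$. These are continuous piecewise linear maps on $D$. Write $Q(x)=\{q(x)\mid q\in Q\}$. By (7), $\operatorname{dist}(\sigma_0(x),Q(x))\ge\delta$ on $\partial D$. Define

$$K=\{(x,y)\mid x\in D,\ y\in Q(x)\}\ \cup\ \{(x,y)\in\partial D\times Y\mid\|y-\sigma_0(x)\|\ge\delta\}.$$

Since $c_r\ne1$, the image of $\sigma_0$ contains a basis loop. By the choice of $\delta$, the set $K$ therefore projects onto $Y$. Compute a common Lipschitz constant $L$ of $\sigma_0$ and the maps $q(\cdot)$. Choose a rational $0<\varepsilon<\frac12$ with $(2L+1)\varepsilon<\delta$.

*Proof of (i).* Let $s$ miss $K$. Extend $\sigma_0$ to a continuous map $D\to Y$. For $x\in\partial D$ we have $\|s(x)-\sigma_0(x)\|<\delta$, so the segment from $s(x)$ to $\sigma_0(x)$ misses $Q(x)$. This remains true near $\partial D$. Interpolating there, we obtain an extension $\sigma:D\to Y$ of $\sigma_0|_{\partial D}$ with $\sigma(x)\notin Q(x)$ for all $x$.

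Let $z_i,z_i'\in\Pi$ be the classes of $\sigma$ on the left and right sides of $R_i$, both read downwards. On $R_i$ the map $h_{i,\tau}^{-1}(\sigma(x))$ is a homotopy of based loops in $Y\setminus Q$. Thus $z_i'=\theta_i(z_i)$. So $\sigma|_{\partial C}$ represents the left side of (4). This class is trivial, because $\sigma$ maps the disc $C$ into $Y\setminus Q$.

*Proof of (ii).* Represent a solution $z_i$ by loops $\zeta_i$ in $Y_\eta$, parametrized by $x_2$ running from $3$ to $2$. Put $\sigma(x)=h_{i,\tau}(\zeta_i(x_2))$ on $R_i$, and $\sigma=\sigma_0$ on $\partial D$. By (7) and (4), $\sigma|_{\partial C}$ is a null-homotopic loop in $Y_\delta$. Extend it over $C$ within $Y_\delta$. Then

$$\operatorname{dist}(\sigma(x),Q(x))\ge\delta\qquad\text{for all }x\in D.\tag{8}$$

Extend $\sigma$ further to a continuous map $X\to Y$.

Let $\chi:\mathbb R\to\mathbb R$ equal $j$ on $[j-\varepsilon,j+\varepsilon]$ for each integer $j$, and let it be affine between these intervals. Put $\pi(x)=(\chi(x_1),\chi(x_2))$. The map $\pi$ moves points by at most $\varepsilon$. It sends the closed $\varepsilon$-neighborhoods of $D$ and $\partial D$ into $D$ and $\partial D$, since both sets are unions of closed cells of the integer grid. Take $s=\sigma\circ\pi$.

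Suppose $(x',y')\in K$ is within $\varepsilon$ of $(x,s(x))$. Then $\|\pi(x)-x'\|\le2\varepsilon$. If $x'\in D$ and $y'=q(x')$, we get $\|\sigma(\pi(x))-q(\pi(x))\|\le(2L+1)\varepsilon<\delta$, contrary to (8). Otherwise $x'\in\partial D$ and $\|y'-\sigma_0(x')\|\ge\delta$. But then $s(x)=\sigma_0(\pi(x))$, so $\|y'-\sigma_0(x')\|\le(2L+1)\varepsilon<\delta$, again a contradiction. □

**Proof of Theorem 2.** *Undecidability.* Apply Lemma 3 to $K$ and $\varepsilon$ from Lemma 6, and then rescale $X$ to the unit square. We obtain a function $g$ such that

$$\text{(4) is solvable}\iff g(x,s(x))<0\text{ on }X\text{ for some continuous }s:X\to Y.\tag{9}$$

With polynomial $g$, Theorem 1(b) and Lemma 5 prove (a) for $n=m=2$.

For (b) choose $g=\psi_1-\psi_2$ and a rational $\kappa>\max_{X\times Y}\psi_1$. Introduce a third lower level variable $y_3$ and put

$$H(x)=\{(y,y_3)\mid y\in[0,1]^2,\ \psi_1(x,y)\le y_3\le\kappa\}.$$

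Take $y_3\ge\psi_2(x,y)$ as the coupling constraint. Since the $\psi_i$ are maxima of affine functions, these are data of type (L), and Slater's condition holds. A selection $(s,s_3)$ that violates the coupling constraint everywhere satisfies

$$\psi_1(x,s(x))\le s_3(x)<\psi_2(x,s(x)),$$

so $s$ is as in (9). Conversely, such an $s$ gives such a selection, with $s_3(x)=\psi_1(x,s(x))$. This proves undecidability for $n=2$, $m=3$. By Theorem 1(b)(iv), linear objectives suffice.

In both (a) and (b), additional variables that range over $[0,1]$ and occur nowhere else do not affect condition (b)(ii) of Theorem 1. This covers all larger dimensions.

*Decidability.* By Theorem 1(b), the data are not BL-safe exactly when the relatively open semialgebraic set $\{(x,t)\in X\times Y\mid g(x,P_xt)<0\}$ has a section. Lemma 4 decides this if $n=1$ or $m=1$.

It remains to treat (L) with $m=2$. If $G=\emptyset$, the data are not safe. Otherwise let the polytope $X_0$ be the projection of $G$ to $X$, and put

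$$U=\Big\{(x,c)\in X_0\times S^1\ \Big|\ c^Ty>\min_{t\in H(x)}c^Tt\ \text{ for all }y\in G(x)\Big\}.$$

This set is semialgebraic. It is relatively open because $G$ is compact and $H$ is continuous. A continuous cost with $M_{BL}=\emptyset$ has no zero on $X_0$, and its normalization is a section of $U$. Conversely, any continuous extension $X\to\mathbb R^2$ of a section is such a cost. So Theorem 1(b)(iv) and Lemma 4 apply. □

**Corollary 1** *No algorithm decides whether a map $T:[0,1]^2\rightrightarrows[0,1]^2$ with nonempty values, whose graph is a given rational polyhedron, has the KKM property.*

**Proof.** Take $T(y)=\{x\mid(x,y)\in K\}$, rescale $X$, and use Lemmas 1, 5 and 6. □

**Remark.** Data that are not BL-safe always have a finite certificate. For (L) it is a rational polynomial cost $c$. For (P) it is a rational polynomial map $s:X\to Y$ with $g(x,s(x))<0$. In the undecidable dimensions, the safe data therefore cannot be enumerated. So every system of sufficient conditions with finite, algorithmically checkable certificates misses some safe instance. Moreover, no computable function of the data bounds the least degree of $c$ or $s$, since for a fixed degree their existence is decidable.

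## 5 Existence of feasible points for MPEC

For data (L) let $G_i=\{(x,y)\in G\mid b_i^Ty=\ell_i(x)\}$. The sets of lower level constraints that can be active together on $G$ form a simplicial complex

$$\Delta=\Big\{\emptyset\ne I\subseteq\{1,\dots,p\}\ \Big|\ \bigcap_{i\in I}G_i\neq\emptyset\Big\}.$$

It can be computed by linear programming. In barycentric coordinates define

$$\gamma:|\Delta|\to\mathbb R^m,\qquad\gamma(\lambda)=\sum_i\lambda_ib_i .$$

A map with empty domain counts as null-homotopic.

**Theorem 3** *Let data (L) satisfy Slater's condition. Then $\gamma$ has no zero, and $(g,H)$ is MPEC-safe if and only if $\gamma:|\Delta|\to\mathbb R^m\setminus\{0\}$ is not null-homotopic. This is decidable for all $n$ and $m$.*

**Proof.** On $G_i$ we have $b_i^T\omega=b_i^T\hat y(x)-\ell_i(x)>0$. If $\lambda$ has support $I\in\Delta$ and $z\in\bigcap_{i\in I}G_i$, it follows that $\gamma(\lambda)^T\omega(z)>0$. So $\gamma$ has no zero.

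The set $G$ is convex. By Lemmas 2 and 10(a), the data are therefore MPEC-safe exactly when $\omega|_N$ is not null-homotopic in $\mathbb R^m\setminus\{0\}$. Now $N=\bigcup_iG_i$, and $\Delta$ is the nerve of this cover. Lemma 10(b) gives a homotopy equivalence $\lambda:N\to|\Delta|$ such that $\lambda_i(z)>0$ implies $b_i^T\omega(z)>0$. Hence $\gamma(\lambda(z))^T\omega(z)>0$ on $N$, and the straight line homotopy from $\gamma\circ\lambda$ to $\omega|_N$ avoids zero. So $\omega|_N$ is null-homotopic if and only if $\gamma$ is. Lemma 11(a) decides the latter. □

**Example.** The criterion cannot be replaced by a test of the map that $\gamma$ induces in homology. Take any simplicial map $i\mapsto b_i$ from a nonempty finite complex $\Delta$ to the boundary of the cross-polytope in $\mathbb R^m$. For $I\in\Delta$ let $x^I$ have coordinates $0$ on $I$ and $1$ elsewhere. Put

$$X=\operatorname{co}\{x^I\mid I\in\Delta\},\qquad H(x)=\{y\in[-1,1]^m\mid b_i^Ty\ge-x_i\ \ \forall i\},$$

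with coupling constraint $y=0$. The active sets on $G$ are the intersections of simplices of $\Delta$, so we recover $\Delta$ and the given map. Slater's condition holds because $0\notin\operatorname{co}\{b_i\mid i\in I\}$ for $I\in\Delta$. A simplicial approximation of the Hopf map $S^3\to S^2$ thus gives MPEC-safe data with $m=3$ for which $\gamma$ is zero in reduced homology.

**Remark.** Without Slater's condition, MPEC-safety of data (L) is undecidable for $m=4$ and variable $n$. Let $A\subset K$ be finite complexes and let $h$ be a simplicial map from $A$ to the boundary of the cross-polytope in $\mathbb R^3$. Let $X\supset K$ be the standard simplex on the vertices of $K$, and let $\ell_\sigma(x)$ be the sum of the coordinates outside $\sigma$. Take the coupling constraint $y=0$. Let $H(x)$ consist of the points $(y',y_4)\in[-1,1]^4$ with

$$|y_4|\le\ell_\sigma(x)\ \ (\sigma\in K),\qquad e^Ty'\le\ell_\sigma(x)\ \ (\sigma\in A),$$

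where $e$ runs over the vertices of the cross-polytope outside $h(\sigma)$.

A nowhere zero selection of $H$ maps $K$ into $\mathbb R^3\setminus\{0\}$ and each $\sigma\in A$ into the cone over $h(\sigma)$. On $A$ it is thus homotopic to $h$, and $h$ extends over $K$ without zeros. Conversely, let $\tilde h:X\to\mathbb R^3$ extend $h$ and have no zero on $K$. Then $w=(\tilde h,\operatorname{dist}(\cdot,K))$ is a nonzero feasible direction of $H(x)$ at $0$, and $v=-w$ violates Theorem 1(c)(iv). So the data are unsafe exactly when $h$ extends, which is undecidable by Lemma 12(c).

We turn to polynomial coupling constraints.

**Theorem 4** *Fix $n,m\ge1$. For data (P), MPEC-safety is undecidable if and only if $m$ is odd and $n\ge m\ge3$.*

**Proof.** Put $d=m-1$, $W=X\times Y$ and $B=X\times\partial Y$. Call a compact set $K$ with $B\subset K\subset W$ *avoidable* if $\omega|_B$ extends to a continuous map $K\to\mathbb R^m\setminus\{0\}$. By Lemma 2 the data are MPEC-safe exactly when $G\cup B$ is not avoidable. If $m=1$ or $m$ is even, Lemma 11(b) decides this.

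From now on let $d\ge2$ be even. Put $x_0=(1,\dots,1)\in\partial X$ and $\Sigma_0=\{x_0\}\times\partial Y$. This $d$-sphere is a deformation retract of $B$, and $\omega$ has degree $\pm1$ on it. So $K$ is avoidable if and only if some map $K\to S^d$ has degree $\pm1$ on $\Sigma_0$.

*Decidability for $n\le d$.* Let $K=G\cup B$. Let $U_0$ be the union of those components of $W\setminus K$ that meet $\partial X\times Y$. Then $K'=W\setminus U_0$ is a computable compact semialgebraic set containing $K$. Its complement in $\mathbb R^{n+m}$ is connected, and $n+m-1\le2d$. By Alexander duality,

$$H^j(K';\Lambda)=0\qquad\text{for }j\ge2d\text{ and every abelian group }\Lambda.\tag{10}$$

We claim that $K$ is avoidable if and only if $K'$ is. One direction follows by restriction. For the other, let $v:W\to\mathbb R^m$ extend $\omega|_B$ with $\|v\|\ge\mu>0$ on $K$. Collapsing the set $\{u\in\mathbb R^m\mid\|u\|\ge\mu\}$ to a point $*$ turns $v$ into a map $h:W\to S^{d+1}$ with $h(K)=\{*\}$. Put $h'=h$ on $U_0$ and $h'=*$ on $K'$. This map is continuous, since the frontier of $U_0$ in $W$ lies in $K$. It agrees with $h$ on $\{x_0\}\times Y$, where it therefore has degree $\pm1$ relative to $\Sigma_0$.

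Fix $z_0\in\Sigma_0$ and assign to $z\in K'$ the loop $\tau\mapsto h'((1-\tau)z_0+\tau z)$. This defines a map from $K'$ to the loop space $\Omega S^{d+1}$. By the preceding paragraph, its restriction to $\Sigma_0$ generates $\pi_d(\Omega S^{d+1})=\pi_{d+1}(S^{d+1})$. The obstructions to deforming this map into $S^d\subset\Omega S^{d+1}$ lie in the groups $H^j(K';\pi_j(\Omega S^{d+1},S^d))$. They all vanish, by Lemma 10(c) for $j<2d$ and by (10) for $j\ge2d$. We obtain a map $K'\to S^d$ of degree $\pm1$ on $\Sigma_0$. This proves the claim.

Since $B\simeq S^d$ and $d\ge2$, (10) also gives $H^j(K',B;\Lambda)=0$ for $j\ge2d$. Triangulate the pair $(K',B)$. By obstruction theory, $\omega|_B$ extends over $K'$ as soon as it extends over the $(2d-1)$-skeleton. Lemma 11(b) decides this.

*Undecidability for $n\ge d+1$.* Unused upper level variables do not change the extension problem, so let $n=m$ and $W=[0,1]^{2d+2}$. Consider systems in integer unknowns $\xi_1,\dots,\xi_{4r}$, with $\xi_0=1$, of the form

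$$\xi_{4j-3}\xi_{4j-2}+\xi_{4j-1}\xi_{4j}=0\ \ (1\le j\le r),\qquad\sum_{i=0}^{4r}c_{\nu i}\xi_i=0\ \ (1\le\nu\le q),\tag{11}$$

with integer coefficients. Their solvability is undecidable by Lemma 12(b). Indeed, a polynomial equation splits into linear equations and equations $ab=c$. Each unknown $a$ is stored in a quadruple $(a,0,0,0)$, each product in a quadruple $(a,b,c,-1)$, and linear equations tie the entries together. As in [4], we express products by Whitehead products. The additional task is to place the resulting complex in $W$.

Let $M$ be the connected sum of two copies of $S^d\times S^d$. It embeds in $\mathbb R^{2d+1}$: take the boundaries of tubular neighborhoods of two $d$-spheres and join them by a tube. Place disjoint rational triangulated copies $M_1,\dots,M_r$ in the open face $\{0\}\times(0,1)^{2d+1}$ of $W$, which misses $B$. Put $L=\Sigma_0\cup M_1\cup\dots\cup M_r\subset\partial W$.

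Join $\Sigma_0$ to each $M_j$ by an abstract arc. The resulting complex is $(d-1)$-connected. Its group $\pi_d=H_d$ is free abelian on the class $\iota_0$ of $\Sigma_0$ and the classes $\iota_1,\dots,\iota_{4r}$ of the factor spheres in the $M_j$. For each $\nu$ attach a $(d+1)$-cell along $\sum_ic_{\nu i}\iota_i$. This is effective: search for a simplicial map from a subdivided sphere in the given homology class, and attach its simplicial mapping cone. After a barycentric subdivision we have a complex $E$ in which $L$ is a full subcomplex and all simplices outside $L$ have dimension at most $d+1$. Reading $\xi_i$ as the degree on $\iota_i$ and using Lemma 10(d), we find

$$\text{(11) is solvable}\iff\text{some map }E\to S^d\text{ has degree }1\text{ on }\Sigma_0.\tag{12}$$

Extend the inclusion of $L$ to a simplexwise affine map $J:E\to W$ as follows. Place the new vertices, one at a time, at rational interior points of $W$ outside every proper affine subspace spanned by earlier vertices. As $L$ is full, $J$ maps $E\setminus L$ into the interior of $W$.

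We show that $J$ identifies only finitely many points. Let two distinct points have the same image. They lie in open simplices $\sigma,\tau$ outside $L$. Suppose the vertices of $\sigma$ and $\tau$ do not affinely span $\mathbb R^{2d+2}$. Then each new vertex among them lies outside the affine hull of the earlier ones. So the two points have equal barycentric coordinates at all new vertices. Since $L$ is full and embedded, the remaining coordinates agree too, a contradiction. Hence the affine hulls of $J(\sigma)$ and $J(\tau)$ span $\mathbb R^{2d+2}$. They intersect and have dimension at most $d+1$. So both have dimension $d+1$, the map $J$ is injective on both simplices, and the hulls meet in a single point. This proves finiteness.

A map $E\to S^d$ can be deformed, keeping it fixed on $L$, until it is constant on this finite set. It then factors through $J(E)$. So (12) holds with $J(E)$ in place of $E$. Since $J(E)\cap B=\Sigma_0$, the polyhedron $K=J(E)\cup B$ is avoidable if and only if (11) is solvable.

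Finally, triangulate $W$ with $K$ as a full subcomplex. The open star of $K$ retracts onto $K$. By Lemma 3 we compute a polynomial $g$ for which $G$ contains $K$ and lies in this star. Then $G$ is avoidable if and only if $K$ is. So $g$ is MPEC-safe exactly when (11) has no solution. □

## 6 Appendix

We collect the definitions and known results used above.

Let $S,T:Y\rightrightarrows W$. Following [6], $S$ is a *generalized KKM map* with respect to $T$ if $T(\operatorname{co}A)\subseteq S(A)$ for every finite $A\subset Y$. We write $T\in KKM(Y,W)$, and say that $T$ has the *KKM property*, if for every such $S$ the sets $\overline{S(t)}$ have the finite intersection property.

**Lemma 7** (Cellina, see [1]) *Let a map $X\rightrightarrows Y$ between compact convex sets have a closed graph and nonempty convex values. Then every neighborhood of its graph contains the graph of a continuous map $X\to Y$.*

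**Lemma 8** (see [2]) *The first order theory of the real field is decidable and has effective quantifier elimination. A semialgebraic set has finitely many components, which are semialgebraic and path connected. Compact semialgebraic pairs can be triangulated. For semialgebraic $U\subset X\times J$ there is a finite partition of $X$ into connected semialgebraic sets over each of which $U$ is fibrewise semialgebraically homeomorphic to a product.*

For data over the real algebraic numbers all these objects are computable. They exist over that field, and a candidate can be verified by the decision procedure.

**Lemma 9** (Artin, see [3, Chapter 1]) *Let $Q$ be a finite set of rational interior points of a square $Y$, and let $y_0\in\partial Y$. The free group $\pi_1(Y\setminus Q,y_0)$ has an ordered basis with the following property. For every braid automorphism $\theta$ there is an isotopy $h_\tau$, $0\le\tau\le1$, of $Y$, fixed on $\partial Y$, such that $h_0=\mathrm{id}$, $h_1$ fixes $Q$ pointwise and $h_1$ induces $\theta$.*

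Choosing a polygonal representative of the braid, we may take the paths $\tau\mapsto h_\tau(q)$, $q\in Q$, to be rational and piecewise linear.

**Lemma 10** (see [11], [21])

(a) *Let $A$ be a closed subset of a compact metric space $K$. Whether a map from $A$ into a sphere or into $\mathbb R^m\setminus\{0\}$ extends over $K$ depends only on its homotopy class.*

(b) *Let $N$ be a finite union of polytopes $G_i$ with nerve $\Delta$, and let $O_i\supset G_i$ be open in $N$. There is a homotopy equivalence $\lambda:N\to|\Delta|$ with $\lambda_i=0$ outside $O_i$.*

(c) (Freudenthal) *$\pi_j(\Omega S^{d+1},S^d)=0$ for $j\le2d-1$.*

(d) *Let $d\ge2$ be even. A map $(S^d\times S^d)\#(S^d\times S^d)\to S^d$ with degrees $\xi_1,\dots,\xi_4$ on the suitably oriented factor spheres exists if and only if $\xi_1\xi_2+\xi_3\xi_4=0$.*

Part (b) is the nerve theorem, applied to the open stars of the $G_i$ in the barycentric subdivision of a fine triangulation. Part (d) holds because the top cell is attached by $[\iota_1,\iota_2]+[\iota_3,\iota_4]$, the Whitehead product is bilinear, and $[\iota,\iota]\in\pi_{2d-1}(S^d)$ has infinite order.

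**Lemma 11** *Let $A\subset K$ be finite simplicial complexes and let $h:A\to S^d$ be simplicial.*

(a) *It is decidable whether $h$ is null-homotopic* ([7] for $d\ge2$; for $d\le1$ apply (b) to the cone over $A$).

(b) *It is decidable whether $h$ extends continuously over $K$ if $d\le1$* [8, Lemma 2.4], *if $d$ is odd* [20], *or if $\dim K\le2d-1$* [5].

Lemma 11 also applies to compact semialgebraic pairs and continuous semialgebraic maps into $\mathbb R^{d+1}\setminus\{0\}$, given over the real algebraic numbers. A triangulation and a simplicial approximation can be computed by Lemma 8.

**Lemma 12**

(a) (Novikov, Boone, see [19]) *There is a finitely presented group with unsolvable word problem.*

(b) ([16]) *Solvability of polynomial equations in integers is undecidable.*

(c) ([4]) *For finite simplicial complexes $A\subset K$, it is undecidable whether a simplicial map $A\to S^2$ extends continuously over $K$.*
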